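# The Sure Sample Complexity of Large Margin Halfspaces under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner is *sure* if, with probability one, it keeps to its label budget and has error at most $\epsilon$. Friedman introduced this requirement for large margin halfspaces and asked for bounds that do not depend on the dimension $d$.

We find the worst case number of labels, up to constant factors, for a learner that knows the distribution, holds one instance of each label, and may label any point of the unit ball. The margin parameters and $\epsilon$ are assumed to be below an absolute constant. With Friedman's margin constant $A$ and $d\ge A^{-2}$, the answer is $\Theta\big(d\log(1+\frac1{dA^2\epsilon^2})\big)$. With a hard margin $\gamma$ and $d\ge\gamma^{-2}$, it is $\Theta\big(d\log(1+\frac1{\gamma^2(1+d\epsilon)})\big)$, which can be exponentially more than a PAC learner needs. We also show that when only points of the support can be labeled, removing a convex set from the support can destroy the exponential savings.

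## 1 Introduction

Friedman [Fri] used cutting plane methods to learn halfspaces with probability one. Suppose that the probability of lying within distance $t$ of the target hyperplane is at most $t/A$, that the distribution has full support on the ball, and that one instance of each label is given. Then his algorithms use $O(d\log(d/(A\epsilon)))$ labels. He suggested that large margins might remove the dependence on $d$, as a step toward kernel SVMs. He also expected his bounds to survive the removal of a convex set from the support.

We determine how far his bound can be improved when the distribution is known and the margin is at least $d^{-1/2}$, the scale of the uniform distribution. For small $A$ and $\epsilon$, the optimal number of labels is

$$\Theta\left(d\log\Big(1+\frac1{dA^2\epsilon^2}\Big)\right).$$

If instead all instances are at distance at least $\gamma$ from the hyperplane, and any point of the ball may still be labeled, then for small $\gamma$ and $\epsilon$ it is

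$$\Theta\left(d\log\Big(1+\frac1{\gamma^2(1+d\epsilon)}\Big)\right).$$

So dimension independent bounds exist, but the best ones are $\Theta(1/(A\epsilon)^2)$ and $\Theta(1/(\gamma^2\epsilon))$. Neither is logarithmic in $1/\epsilon$. We also give supports of the form "ball minus a convex set" that require $\Omega(\min\{d,(A\epsilon)^{-2}\}/\epsilon)$ labels for every $d\ge5$.

The hard margin lower bound is the main result. At $\epsilon=1/d$ it says that a sure learner needs $\Omega(d\log(1/\gamma))$ labels, enough to estimate the entire normal vector. The usual arguments cannot give this. Our instances admit only $\exp(O(\gamma^{-2}\log d))$ labelings, and a randomized learner succeeds with $O(\gamma^{-2}\log d)$ labels. Hiding the target in a direction orthogonal to all queries stops working after $d$ queries. We show instead that a fast sure learner would yield a sparse approximate factorization of a Gaussian matrix, and that no such factorization exists.

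The closest recent result is due to Alon, Hanneke, Moran and Waknine [AHMW26, Theorem 2.1]. For data in the unit ball of a Hilbert space, they show that $\Theta(1/(\gamma^2\epsilon))$ freely placed points are sufficient, and sometimes necessary, to come within $\gamma$ of every halfspace of measure $\epsilon$. Our hard margin bound has this same rate as $d\to\infty$. In $\mathbb R^d$, however, the $d+1$ vertices of a large simplex solve their problem, so it has no analogue of our logarithmic factor.

For membership queries with a hard margin, Kelner [Kel20] gives an upper bound of $O(d\log(d/\gamma))$. Hopkins et al. [HKLM20] need no margin, but their bounds that are nearly linear in $d$ allow failure or count labels in expectation. Kane et al. [KLMZ17] prove lower bounds at constant margin for labels and comparisons of sample points. Gaps between deterministic and randomized linear measurements are familiar in compressed sensing [CDD09].

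Section 2 develops a general algorithm and the lower bound. Section 3 derives the tight bounds and the example with a convex set removed, and Section 4 lists what remains open.

## 2 General Theory

Let $X=B^d$ be the unit ball and let $D$ be a distribution on $X$. A target is a function $f(x)=v\cdot x-v_0$ with $\|v\|=1$. An instance is positive if $f(x)\le0$ and negative otherwise. The learner knows $D$, $\epsilon$ and the margin parameter. It receives two points of $X$ with opposite labels, called *seeds*.

Except in Theorem 13, the learner may label any point of $X$. This is how [Fri] treats distributions with full support. Conversely, mixing in a little of the uniform distribution gives any $D$ full support while changing $A$ and $\epsilon$ arbitrarily little.

**Definition 1** *The sure sample complexity of a class of targets under $D$ is the least $m$ for which some algorithm, for every target in the class and every valid pair of seeds, with probability one labels at most $m$ points and returns a classifier with error at most $\epsilon$.*

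**Definition 2** *A target has margin constant $A$ if $\Pr[|f(x)|\le t]\le t/A$ for all $t>0$. It has hard margin $\gamma$ if $|f(x)|\ge\gamma$ almost surely. The largest sure sample complexities of these classes, over all $D$, are $SSC(d,A,\epsilon)$ and $SSC_{\rm hard}(d,\gamma,\epsilon)$.*

Logarithms are natural unless marked, and $E[h;S]$ means $E[h1_S]$.

### 2.1 Large Margins

Our algorithm uses the margin only through one number.

**Definition 3** *A target has margin cost $N$ at accuracy $\epsilon$ if there is a set $Z$ with $D(Z)\le\epsilon/8$ and $E[f^{-2};Z^c]\le\epsilon N$.*

A hard margin $\gamma$ gives $N=1/(\gamma^2\epsilon)$. A margin constant $A$ gives $N=16/(A\epsilon)^2$, since for $t=A\epsilon/8$,

$$E[f^{-2};|f|>t]\le\int_t^\infty 2s^{-3}\,\frac sA\,ds=\frac{2}{At}.$$

We first turn labels into comparisons.

**Lemma 4** *Fix a constant $C$. Let $\epsilon\le1/2$, and let the target have margin cost $N\ge1/\epsilon$. With $O(\min\{d,N\}+\log N)$ labels one can find $p\in X$ with $|f(p)|\le N^{-C}$ and arrange the following, where $y=x-p$ and $g=v\cdot y$.*

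1. *Outside a set $Z$ of measure at most $\epsilon/4$, the function $g$ has the sign of $f$ and $g^2\ge1/(32N)$. Also $E[g^{-2};Z^c]\le4\epsilon N$.*
2. *There is a fixed multiple $a=Rv$, with $R\in[1,1024N]$ unknown, such that one label compares $a\cdot q$ with $t$ for any $\|q\|,|t|\le N^C$. The answer is correct whenever $|a\cdot q-t|>N^{-C}$.*

Proof: Let $\kappa$ be a sufficiently small fixed power of $1/N$. Bisect the segment between the seeds to find $p$ with $|f(p)|\le\kappa^2$. Add to the set $Z$ of Definition 3 all points with $f^{-2}>8N$. By Markov's inequality this adds measure at most $\epsilon/8$. Outside $Z$ we have $|g-f|\le|f|/2$, which gives the first claim.

Let $q$ be a unit vector. Replacing $q$ by $-q$ if necessary, assume $q\cdot p\le0$. The point $(1-\kappa^2)p+\kappa q$ lies in $X$, and the value of $f$ there is within $2\kappa^2$ of $\kappa\,v\cdot q$. So one label gives the sign of $v\cdot q$ unless $|v\cdot q|\le2\kappa$.

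The matrix $E[yy^T]$ has trace at most 4. Let $u_1,\dots,u_j$ be its orthonormal eigenvectors with eigenvalue above $1/(128N)$, so $j\le\min\{d,512N\}$. Since $E[g^2]\ge1/(64N)$, some $i\le j$ has $(v\cdot u_i)^2\ge1/(512N)$. Ask for the sign $s_i$ of each $v\cdot u_i$ and put $e=j^{-1/2}\sum s_iu_i$. Then

$$v\cdot e\ge\frac1{512N}-2\kappa\sqrt j\ge\frac1{1024N}.$$

Set $R=1/(v\cdot e)$. The identity $a\cdot q-t=R\,v\cdot(q-te)$ gives the second claim. QED

### 2.2 Dilating an Ellipsoid

The next lemma halves the uncertainty in a $j$ dimensional subspace with about $j$ labels, without knowing its scale. Quantization of this kind is standard in gradient compression [AGL+17].

**Lemma 5** *Let $z\in\mathbb R^j$ have norm at most $\rho$. Suppose that for unit vectors $b$ we can compare $b\cdot z$ with $t$, correctly whenever they differ by more than $\zeta$. Then $O(j+\log(2+\rho/\zeta))$ comparisons give $\hat z$ with*
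$$\|z-\hat z\|\le\|z\|/2+5\zeta\sqrt j.$$

Proof: Compare each $z_i$ with 0 to obtain signs $s_i$ with $s_iz_i\ge|z_i|-2\zeta$. By bisection, estimate $\frac1j\sum s_iz_i$ to within $2\zeta$. Adding $5\zeta$ gives a number $h$ with

$$\|z\|_1/j+\zeta\le h\le\|z\|_1/j+7\zeta.$$

Compare $s_iz_i$ with $h,2h,\dots$ until it is reported to be smaller, say at $n_ih$. Then $(n_i-1)h-\zeta\le s_iz_i\le n_ih+\zeta$, so $\sum n_i\le2j$. Put $\hat z_i=s_i(n_i-\frac12)h$. The error is at most $\sqrt j(h/2+\zeta)$, and $\|z\|_1\le\sqrt j\|z\|$. QED

The algorithm keeps a weight $\omega_t(x)$ that records how accurately it needs the target at $x$. It raises the weights near its current hyperplane, in the spirit of margin based learning [BBZ07]. It then dilates space, as in Shor's method [Sho85], in the directions that the new weights make important.

We attach an independent uniform number to each instance, so that atoms and ties can be split. Put

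$$\eta=\epsilon/4,\qquad \ell=\lceil\log_2N\rceil,\qquad \tau=N/\ell,\qquad \bar t=180\ell,\qquad S_t=\frac4\eta E[\omega_tyy^T].$$

**Active Dilation Algorithm**

1. Apply Lemma 4. Set $\omega_0\equiv\eta/16$, $T_0=I$ and $a_0=0$.
2. For $t=0,\dots,\bar t-1$:
   - (a) Order the instances by increasing $\omega_t(a_t\cdot y)^2$. Let $H_t$ be an initial segment with $E[\min(\omega_t,\tau);H_t]=4\eta\tau$, or all instances if there is no such segment.
   - (b) Set $\omega_{t+1}=\omega_t+\min(\omega_t,\tau)1_{H_t}$.
   - (c) Let $P$ project onto the eigenvectors of $T_t^{-T}S_{t+1}T_t^{-1}$ with eigenvalue above 1. Apply Lemma 5 to $z=PT_t(a-a_t)$ in the range of $P$. If $P=0$, take $\hat z=0$.
   - (d) Set $a_{t+1}=a_t+T_t^{-1}\hat z$ and $T_{t+1}=(I+P)T_t$.
3. Return the halfspace $a_{\bar t}\cdot(x-p)\le0$.

**Theorem 6** *Let $\epsilon\le1/2$ and $N\ge1/\epsilon$. For every $d$ and $D$, the targets with margin cost $N$ have sure sample complexity $O(d\log(1+N/d))$. In particular it is $O(N)$.*

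Proof: If $d\le\sqrt N$, apply Lemma 4 and find each coordinate of $a$ by bisection. This classifies all points outside $Z$ with $O(d\log N)$ labels, as required. Otherwise run the Active Dilation Algorithm. We bound its labels, then its parameter error, and then its classification error.

*Labels.* Let $j_t$ be the rank of $P$ in round $t$, and put $B_t=T_t^TT_t$. Then $B_{t+1}\succeq B_t\succeq I$. We use a log determinant potential, as in the second order perceptron [CCG05]:

$$\Phi=\log\det(B+S)-\log\det B\ge0.$$

Increasing $S$ by $\Delta\succeq0$ raises $\Phi$ by

$$\int_0^1{\rm tr}\big[(B+S+s\Delta)^{-1}\Delta\big]\,ds\le\log\det(I+S+\Delta)-\log\det(I+S).$$

Step (d) replaces $j_t$ eigenvalues $\lambda>1$ of $T^{-T}ST^{-1}$ by $\lambda/4$, which lowers $\Phi$ by at least $j_t\log1.6$. Since $E[\omega_{\bar t}]\le\eta/16+720\eta N$, we have ${\rm tr}\,S_{\bar t}=O(N)$. Therefore

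$$\sum_tj_t\le\frac{\log\det(I+S_{\bar t})}{\log1.6}=O(d\log(1+N/d)).$$

*Parameter error.* We have $S_0\preceq I$ and $S_{t+1}\preceq2S_t$, so step (d) preserves $S_t\preceq B_t$. Also

$$T_{t+1}(a-a_{t+1})=(I-P)T_t(a-a_t)+2(z-\hat z).$$

The two terms are orthogonal. By Lemma 5, $\|T_t(a-a_t)\|$ grows by at most $10\zeta\sqrt{j_t}$ per round, where $\zeta=N^{-C}$. It starts at $R\ge1$, so for large $C$ it stays below $2R$.

Since $\|T_t\|\le2^{\bar t}=N^{O(1)}$, every comparison is allowed by Lemma 4 for an absolute constant $C$. The logarithmic terms in Lemma 5 total $O(\log^2N)$, which is within the claimed bound because $d>\sqrt N$.

Writing $g_t=a_t\cdot y/R$, we obtain $E[\omega_t(g-g_t)^2]\le\eta$. Hence the set $E_t=\{\omega_t(g-g_t)^2\ge1\}$ has measure at most $\eta$.

*Classification error.* Call round $t$ *full* if $H_t$ contains $\{\omega_tg_t^2<4\}$. In any other round, $H_t$ is contained in that set and the mean weight rises by exactly $4\eta\tau$. At most $2\eta\tau$ of this rise is on $Z\cup E_t$. On the rest of $H_t$ we have $\omega_tg^2<9$, and so $\omega_{t+1}<18/g^2$. Thus the nondecreasing quantity

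$$E[\min(\omega_t,18/g^2);Z^c]\le288\eta N$$

rises by at least $2\eta\tau$. At most $144\ell$ rounds are not full, so at least $36\ell$ are full.

Let $G=\{x\notin Z:\omega_{\bar t}g^2<1\}$. Every full round updates all of $G\setminus E_t$. On the other hand, a point of $G$ has its weight doubled at most $\log_2(64N^2)+1\le9\ell$ times, and increased by $\tau$ at most $1/(\tau g^2)$ times. Integrating over $G$,

$$36\ell\,(D(G)-\eta)\le9\ell\,D(G)+16\eta\ell,$$

so $D(G)\le2\eta$. Outside $Z\cup G\cup E_{\bar t}$ we have $|g-g_{\bar t}|<|g|$. The error is therefore at most $4\eta=\epsilon$. QED

### 2.3 Lower Bounds from Random Matrices

Let $n\le d-1$, and let $e_0$ be a unit vector orthogonal to $\mathbb R^n\subset\mathbb R^d$. We use the seeds $\pm e_0$ and the targets

$$f_w(x)=\frac{(e_0+w)\cdot x}{\sqrt{1+\|w\|^2}},\qquad w\in\mathbb R^n.$$

**Lemma 7** *Let $\mathcal W\subset\mathbb R^n$ be open, with $D(f_w=0)=0$ for all $w\in\mathcal W$. Suppose these targets can be surely learned with $m$ labels. Then $\mathbb R^n$ splits into at most $2^m$ cells, each defined by at most $m$ linear inequalities, such that any two parameters of $\mathcal W$ interior to the same cell disagree on measure at most $2\epsilon$.*

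Proof: Fix the algorithm's randomness, including any unlabeled samples, so that it succeeds on the countably many rational $w\in\mathcal W$. The cells are given by its first $m$ answers. Rational parameters in one cell produce the same output, so they disagree on measure at most $2\epsilon$. Dominated convergence extends this to interior points. QED

Call $z\in\mathbb R^M$ a *$k$-spike* if $\|z\|\le10\sqrt k$, at least $k$ of its coordinates have absolute value at least 4, and every coordinate below 4 in absolute value is at most $1/4$ in absolute value.

The next lemma is an application of partial coloring [Spe85], and we follow the Gaussian proof in [Gia97]. We use Šidák's inequality [Šid67]: a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Lemma 8** *Let $c_0=10^{-8}$ and $1\le k\le M/8$. For every subspace $F\subset\mathbb R^M$ of dimension at most $c_0M$, there is a $k$-spike in $F^\perp$.*

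Proof: Let $\Pi$ project onto $F$. Choose a set $J$ of $4k$ indices with $\|\Pi e_j\|^2\le2c_0$, and let $K=\{x\in\mathbb R^J:\|\Pi x\|_\infty\le1/20\}$. Let $\mu$ be the Gaussian measure on $\mathbb R^J$ with covariance $100I$.

A standard normal variable lies in $[-t,t]$ with probability at least $e^{-2/t^2}$. So Šidák's inequality gives $\mu(K)\ge e^{-160000c_0|J|}\ge e^{-|J|/200}$. By symmetry of $K$, every $\sigma\in\{\pm1\}^J$ has

$$\mu(\sigma+K)\ge e^{-|J|/200}\mu(K)\ge e^{-|J|/100}.$$

Some point therefore lies in at least $2^{|J|}e^{-|J|/100}$ of these translates. A Hamming ball of radius $|J|/4$ has at most $2^{|J|}e^{-|J|/8}$ elements, so two of the corresponding sign vectors differ in more than $k$ places. Half their difference is a vector $\chi\in K\cap\{0,\pm1\}^J$. Take $z=5(\chi-\Pi\chi)$. QED

Spikes alone defeat a small multiple of $d$ queries. To go further we need instances that have no sparse description in any short list of queries. This is a relative of Gluskin's random polytopes [Glu81] and of the sparse factorizations in [DGW19].

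We prove it by the sign counting method of [AFR85]. This rests on Warren's theorem [War68], in the form given in [Alo95]: if $P\ge p$, then $P$ quadratic polynomials in $p$ real variables have at most $(16eP/p)^p$ sign patterns in $\{-,0,+\}^P$.

**Lemma 9** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $n\ge L^9$ be integers, let $\delta>0$, and put*

$$M=Ln,\qquad r=\lfloor c_0M/2\rfloor,\qquad s=\lceil n/L\rceil,\qquad m=\lfloor cn\log L\rfloor.$$

*There is an $n\times M$ matrix $U$, with columns of norm at most 2 and operator norm at most $3\sqrt L$, such that $\|U\Xi'-Y\|_F^2>32r/L$ whenever:*

1. *$\Xi'$ is an $M\times2r$ matrix whose $r$-th largest singular value is at least $1/4$, and whose columns lie in $\delta\mathbb Z^M$ and have $\ell_1$ norm at most $\delta s$;*
2. *there are a subspace $V$ of dimension at most $3cn$ and vectors $q_1,\dots,q_m$ such that each column of $Y$ is an element of $V$ plus a linear combination of $s$ of the $q_i$.*

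Proof: Let $U=G/\sqrt n$, where $G$ has independent standard normal entries. All asymptotics are as $L\to\infty$. The norm bounds hold with probability $1-o(1)$ by standard Gaussian estimates.

There are at most $\binom{2M+s}{s}^{2r}=e^{o(nr)}$ matrices $\Xi'$. For each, fix a $2r\times r$ matrix $W$ with $\|W\|\le4$ such that $\Xi'W$ has orthonormal columns. Then $\Gamma=G\Xi'W$ has independent standard normal entries. If the conclusion fails for $\Xi'$ and $Y$, then

$$\|\Gamma-\sqrt n\,YW\|_F^2\le512\,nr/L.$$

For large $L$, at most $nr/10$ entries of $\Gamma$ can then both exceed $0.1$ in absolute value and differ in sign from $YW$. For a fixed sign pattern, each entry does so independently with probability at least $0.4$. By Hoeffding's inequality, a fixed pattern is this close to $\Gamma$ with probability at most $e^{-0.18nr}$.

It remains to count the sign patterns of $YW$. There are at most $\binom ms^{2r}=e^{o(nr)}$ ways to choose which $q_i$ each column uses. Given that choice, the entries of $YW$ are quadratic polynomials in a spanning set of $V$, the $q_i$, and the coefficients. The number of variables is at most

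$$3cn^2+nm+6cnr+2rs\le7cnr.$$

For a small enough $c$, Warren's theorem gives at most $e^{nr/100}$ patterns. The total probability of failure is at most $e^{o(nr)+0.01nr-0.18nr}=o(1)$. QED

**Theorem 10** *For $\gamma$ and $\epsilon$ below an absolute constant and $d\ge\gamma^{-2}$,*

$$SSC_{\rm hard}(d,\gamma,\epsilon)=\Omega(d\log(1+\Lambda)),\qquad\text{where }\Lambda=\frac1{\gamma^2(1+d\epsilon)}.$$

Proof: Put $\beta=6\gamma$. Given an $n\times M$ matrix $U$ with columns $u_j$ of norm at most 2, let $D$ be uniform on the $2M$ points $(2\beta e_0\pm u_j)/4$. Every parameter in the open set

$$\mathcal W=\{w:\|w\|<1\text{ and }|u_j\cdot w|\notin[\beta,3\beta]\text{ for all }j\}$$

has hard margin $\beta/(4\sqrt2)>\gamma$.

Call $w$ *quiet* if $\|w\|\le1/2$ and $\|U^Tw\|_\infty\le\beta/4$. A quiet parameter makes every instance negative, while each $j$ with $|u_j\cdot w|>3\beta$ makes one instance positive. Put $k=\lfloor4\epsilon M\rfloor+1$, so that $k$ instances have measure above $2\epsilon$. Lemma 7 gives the following.

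$(*)$ *Let $w_0$ be quiet, let $\|h\|<1/2$, and let $w_0$ and $w_0+h$ be interior to the same cell. Then $\|U^Th/\beta-z\|_\infty>1/4$ for every $k$-spike $z$.*

*Bounded $\Lambda$.* Take $U=I$ and $M=n=\min\{d-1,\lfloor10^{-5}/(\gamma^2\epsilon)\rfloor\}$. For small $\gamma$ and $\epsilon$ we have $k\le n/8$ and $10\beta\sqrt k<1/2$. Some cell has a quiet interior point. If the cell were defined by at most $c_0n$ inequalities, Lemma 8 would give a spike $z$ orthogonal to all their normals, and $h=\beta z$ would violate $(*)$.

So $\Omega(\min\{d,1/(\gamma^2\epsilon)\})$ labels are needed. This proves the theorem when $\Lambda$ is below any fixed constant.

*Large $\Lambda$.* Take $n=d-1$ and $L=\lfloor\Lambda^{1/10}\rfloor$, and use the notation of Lemma 9. Since $k\le4L(1+d\epsilon)$ and $d\ge\gamma^{-2}\geq\Lambda$, we have

$$\gamma^2k\le4L^{-9},\qquad k\le8nL^{-9},\qquad n\ge L^9.$$

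Let $U$ be the matrix of Lemma 9 for $\delta=1/(40L^2\sqrt k)$. Suppose that $m=\lfloor cn\log L\rfloor$ labels suffice. In three steps we construct a pair $\Xi',Y$ that the lemma forbids.

*Step 1: some cell contains a large symmetric body.* Let $t=4\sqrt{\log L}$, and let $w$ be a centered Gaussian vector with covariance $I/(t^2n)$. Since $\beta/4\ge n^{-1/2}$, Šidák's inequality gives

$$\Pr[\|U^Tw\|_\infty\le\beta/4]\ge(1-2L^{-2})^{Ln}\ge e^{-n}.$$

Also $\Pr[\|w\|>1/2]\le e^{-2n}$, so $w$ is quiet with probability at least $e^{-2n}$. Its density is at most $(t\sqrt e)^n/{\rm Vol}(B^n)$. Hence the quiet set has volume at least $(e^{5/2}t)^{-n}{\rm Vol}(B^n)$.

Some cell contains a fraction $2^{-m}$ of the quiet set. Let $O$ be the interior of this convex intersection. A change of variables gives

$$\int_O{\rm Vol}\{h:w\pm h\in O\}\,dw=2^{-n}{\rm Vol}(O)^2.$$

Choose $w_0\in O$ where the integrand is at least $2^{-n}{\rm Vol}(O)$. Write the interior of the cell as $\{w:q_i\cdot(w-w_0)<1,\ i\le m\}$, allowing $q_i=0$, and put

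$$K=\{h:\|h\|\le1\text{ and }|q_i\cdot h|\le1\text{ for all }i\}.$$

This body contains $\{h:w_0\pm h\in O\}$. So for large $L$,

$${\rm Vol}(K)\ge2^{-m}(2e^{5/2}t)^{-n}{\rm Vol}(B^n)\ge L^{-cn}{\rm Vol}(B^n).$$

*Step 2: $K$ is thin in many directions.* Let $h_K(u)=\max_{h\in K}h\cdot u$. The set $w_0+K/3$ is interior to the cell. By $(*)$, no $k$-spike $z$ lies in the compact convex set $\frac1{3\beta}U^TK+[-\frac14,\frac14]^M$. Separating $z$ from this set and rescaling gives a vector $\xi$ with

$$10\sqrt k=\xi\cdot z>\frac{h_K(U\xi)}{3\beta}+\frac{\|\xi\|_1}4.$$

Since $30\beta\sqrt k\le L^{-4}$, this vector belongs to the compact set

$$\mathcal S=\{\xi:\|\xi\|_1\le40\sqrt k,\ h_K(U\xi)\le L^{-4}\}.$$

If $z\perp F$, then $\xi$ is at distance at least $\xi\cdot z/\|z\|\ge1$ from $F$. By Lemma 8, every subspace of dimension at most $2r$ therefore has a point of $\mathcal S$ at distance at least 1 from it.

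Choose $2r$ vectors of $\mathcal S$ that span a parallelepiped of maximum volume, and make them the columns of $\Xi$. By maximality, each is at distance at least 1 from the span of the others. The diagonal entries of $(\Xi^T\Xi)^{-1}$ are the inverse squares of these distances, so its trace is at most $2r$. Thus at least $3r/2$ singular values of $\Xi$ exceed $1/2$.

Round each entry toward zero to a multiple of $\delta$, obtaining $\Xi'$. Corresponding columns satisfy

$$\|\xi-\xi'\|^2\le\delta\|\xi\|_1\le L^{-2},\qquad \|\xi'\|_1/\delta\le1600kL^2\le s.$$

At most $32r/L^2\le r/2$ singular values of $\Xi-\Xi'$ exceed $1/4$. By Weyl's inequality, $\Xi'$ satisfies the first condition of Lemma 9.

*Step 3: thin directions have sparse descriptions.* Let $Q$ have columns $q_1,\dots,q_m$. The body $K$ lies in the ellipsoid $h^T(I+QQ^T/m)h\le2$. Comparing volumes,

$$\det(I+QQ^T/m)\le2^nL^{2cn}\le L^{3cn}.$$

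The eigenvectors of $QQ^T/m$ with eigenvalue above $L$ therefore span a space $V$ of dimension at most $3cn$. For every $\lambda\in\mathbb R^m$, the vector $Q\lambda$ is within $\sqrt{mL}\,\|\lambda\|$ of $V$.

The polar of $K$ is the convex hull of $B^n$ and the points $\pm q_i$. So each column $\xi$ of $\Xi$ satisfies $U\xi=u+Q\lambda$ for some $u,\lambda$ with $\|u\|\le L^{-4}$ and $\|\lambda\|_1\le L^{-4}$.

Keep the $s$ entries of $\lambda$ that are largest in absolute value. The remainder has Euclidean norm at most $L^{-4}/\sqrt s$, so its image under $Q$ is within $L^{-4}\sqrt{mL/s}\le L^{-5/2}$ of $V$. Finally, $\|U(\xi-\xi')\|\le3L^{-1/2}$.

Each column of $U\Xi'$ is thus within $4L^{-1/2}$ of an element of $V$ plus a combination of $s$ of the $q_i$. These approximations form a matrix $Y$ with $\|U\Xi'-Y\|_F^2\le32r/L$, contradicting Lemma 9. QED

## 3 Applications

We now combine the two sides, beginning with hard margins.

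**Theorem 11** *For $\gamma$ and $\epsilon$ below an absolute constant and $d\ge\gamma^{-2}$,*

$$SSC_{\rm hard}(d,\gamma,\epsilon)=\Theta\left(d\log\Big(1+\frac1{\gamma^2(1+d\epsilon)}\Big)\right).$$

Proof: The lower bound is Theorem 10. For $d\epsilon\ge1$, the upper bound is Theorem 6 with $N=1/(\gamma^2\epsilon)$.

For $d\epsilon<1$ it suffices to reach error zero with $O(d\log(1/\gamma))$ labels. Apply Lemma 4 at accuracy $1/2$ with $N=2d$. Starting from $\hat a=0$, apply Lemma 5 to $a-\hat a$ and add the result to $\hat a$. Each repetition uses $O(d)$ labels. After $\lceil\log_2(16/\gamma)\rceil$ repetitions we have $\|a-\hat a\|\le R\gamma/8$. Since $|f(p)|\le\gamma/2$, the function $\hat a\cdot(x-p)/R$ is within $3\gamma/4$ of $f$ on all of $X$. QED

Under Friedman's condition, a standard volume argument shows that Theorem 6 is optimal.

**Theorem 12** *For $A\le1/3$, $\epsilon\le1/50$ and $d\ge A^{-2}$,*

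$$SSC(d,A,\epsilon)=\Theta\left(d\log\Big(1+\frac1{dA^2\epsilon^2}\Big)\right).$$

*The upper bound holds for every $d$.*

Proof: The upper bound is Theorem 6 with $N=16/(A\epsilon)^2$.

For the lower bound let $n=\min\{d-1,\lfloor(50A\epsilon)^{-2}\rfloor\}$, so that $n^{-1/2}\le3A$. Let $x=(te_0+e_i)/2$, where $t$ is uniform on $[-3A,3A]$ and $i$ is independent and uniform on $\{1,\dots,n\}$. Take $\mathcal W=(-n^{-1/2},n^{-1/2})^n$. Since $|f_w(x)|\ge|t+w_i|/3$, all these targets have margin constant $A$.

Two of them disagree on measure $\|w-w'\|_1/(6An)$. By Lemma 7, the interior of each cell meets $\mathcal W$ inside an $\ell_1$ ball of radius $12An\epsilon$, whose volume is at most $(24eA\epsilon)^n$. Hence $2^m\ge(12eA\epsilon\sqrt n)^{-n}$. Since $12e<50$, this gives the claim for either value of $n$. QED

Lastly, we remove a convex set from the support. The example builds on the familiar device of cutting off one of many small caps [Das05]. It keeps the margin condition, the seeds, and balanced classes.

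**Theorem 13** *Let $A\le1/36$, $\epsilon\le1/50$ and $d\ge5$. There is a distribution whose support is $B^d$ minus a convex set, such that a sure learner for margin constant $A$ that labels only points of the support needs*

$$\Omega\big(\min\{d,(A\epsilon)^{-2}\}/\epsilon\big)$$

*labels. This holds even if each class has measure at least $1/4$.*

Proof: Put $b=\lfloor1/(20\epsilon)\rfloor$, $\theta=3A/b$ and $n=\min\{d-4,\lfloor\theta^{-2}\rfloor\}$. On the unit sphere in $\mathbb R^3$, a cap of chordal radius $\rho\le 2$ has area $\pi\rho^2$. So there are unit vectors $c_1,\dots,c_b$ at pairwise distance at least $2/\sqrt b$. By comparing areas, for each $i$ and each $t\ge1/b$, at most $6tb$ indices $i'$ have $1-c_i\cdot c_{i'}\le t$.

Work in $\mathbb R^3\times\mathbb R^n\times\mathbb R$. Spread measure $1/2$ evenly over the points $x_{ij}=(c_i,e_j,0)/\sqrt2$, and give measure $1/4$ to each seed $(0,0,\pm1)$. Up to normalization, the targets are

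$$F_0(x)=(0,0,2)\cdot x-1,\qquad F_{i,w}(x)=(\sqrt2c_i,\sqrt2w,2)\cdot x-1,\qquad w\in\{\pm\theta\}^n.$$

We have $F_{i,w}(x_{i'j})=c_i\cdot c_{i'}-1+w_j$. For $i'\ne i$ this is at most $-(1-c_i\cdot c_{i'})/2\le-1/b$. So $F_{i,w}$ and $F_0$ disagree exactly at the points $x_{ij}$ with $w_j>0$.

The probability that $|F_{i,w}|\le t$ is zero for $t<\theta$, at most $1/(2b)$ for $t<1/b$, and at most $6t$ for larger $t$. It is therefore always at most $t/(6A)$, and the same holds for $F_0$. All gradients have norm below 3, so the normalized targets have margin constant $2A$.

Now replace each of the unit vectors $x$ above by the uniform distribution on the cap $\{x'\in X:x\cdot x'\ge1-\nu\}$. For small $\nu$, each target has constant sign on each cap and has margin constant $A$. The complement of the support in $X$ is convex.

Fix the learner's randomness so that it succeeds on these finitely many targets, and run it on $F_0$. If it uses fewer than $bn/2$ labels, then for some $i$ it visits fewer than half of the caps at $x_{i1},\dots,x_{in}$. Put $w_j=\theta$ on the unvisited caps and $w_j=-\theta$ on the others. Then $F_{i,w}$ gives the same answers as $F_0$, but differs from it on measure above $1/(4b)>2\epsilon$. This is a contradiction. QED

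### 3.1 Some comments on randomization

The lower bound of Theorem 10 depends on demanding probability one. To see this, use the standard one bit estimator [PV13]. Draw standard Gaussian vectors $g_1,\dots,g_k$ and put $\hat v=\frac1k\sum{\rm sign}(v\cdot g_i)g_i$.

For fixed $y$ with $\|y\|\le2$, the terms of $\hat v\cdot y$ are subgaussian with mean $\sqrt{2/\pi}\,v\cdot y$. If $|v\cdot y|\ge\gamma/2$, the sign of $\hat v\cdot y$ is wrong with probability $e^{-\Omega(k\gamma^2)}$. The sign queries in the proof of Lemma 4, with $\kappa$ a small multiple of $\delta/(k\sqrt d)$, are all exact with probability at least $1-\delta/2$. By Markov's inequality,

$$O\big(\gamma^{-2}\log(1/(\epsilon\delta))+\log d\big)$$

labels give error at most $\epsilon$ with probability $1-\delta$. For small constants $\gamma,\delta$ and $d=\lceil1/\epsilon\rceil$, this is $O(\log(1/\epsilon))$, whereas a sure learner needs $\Theta(1/\epsilon)$.

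## 4 Conclusions

For a known distribution and margins of at least $d^{-1/2}$, Theorems 11 and 12 give the sure sample complexity up to constant factors. Once $d$ reaches $(A\epsilon)^{-2}$, or $1/(\gamma^2\epsilon)$ for a hard margin, further dimensions cost only a constant factor. The linear kernel is a special case of a kernel SVM, so no general sure bound for kernel SVMs can be both dimension independent and polylogarithmic in $1/\epsilon$.

Three limitations remain. We have not proved matching bounds for margins below $d^{-1/2}$. Our algorithm uses $D$ and labels arbitrary points of the ball, so it does not apply directly to a nonlinear kernel, where only images of instances can be labeled. Finally, the support in Theorem 13 is disconnected, and we do not know which additional conditions on the removed convex set are necessary and sufficient for exponential savings.
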